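# Functional approximation by perceptrons with a rough activation: the exact worst-case exponent for polynomially bounded weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how smooth the activation must be for the classical bounds on the size of the hidden layer to hold, when the weights are bounded by a power of the number $n$ of units. Suppose the activation is not a polynomial and has Hölder exponent $s>0$, with Hölder norms of polynomial growth. Then $C^r$ functions of $d$ variables are uniformly approximated at the rate $n^{-\min(r/d,\,s+1/2)+\varepsilon}$. For every $s$ this exponent is the best possible. A random wavelet series gives such an activation with which no smooth function of one variable, except polynomials of degree at most $s$, is approximated faster than $n^{-s-1/2-\varepsilon}$. Both results extend to the derivatives.

## 1. Introduction

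Hornik [2] and Leshno, Lin, Pinkus and Schocken [3] showed that every continuous non-polynomial activation $\psi$ makes the 1-hidden layer perceptron a universal approximator. Attali and Pagès [1] gave a proof of density that also bounds the hidden layer. If $\psi$ is $C^\infty$ and none of its derivatives vanishes at $0$, then $n$ units approximate a function of $d$ variables with $r$ derivatives within $O(n^{-r/d})$; see also Mhaskar [4]. Their construction uses one derivative of $\psi$ for each degree of the approximating polynomial, so it gives no rate when $\psi$ has finite smoothness. How much smoothness does the bound really need?

We answer this question for activations of polynomial growth and weights bounded by a power of $n$. Among non-polynomial activations of Hölder exponent $s$, the worst approximation exponent is exactly
$$\min\left(\frac rd,\ s+\frac12\right).$$
So the exponent of [1] is guaranteed if and only if $s\ge r/d-1/2$. The main point is the limit $s+1/2$: for a typical rough activation, no choice of such weights cancels the roughness of the units beyond this order.

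Earlier rates for non-smooth activations rely on periodicity, decay or conditions on the Fourier transform [5, 6]. Petrushev [7] lifts a univariate $L^2$ rate $n^{-q}$ to the rate $n^{-r/d}$ for $r\le q+(d-1)/2$. For $\psi(t)=t_+^k$, Mao, Siegel and Xu [8] obtain the uniform rate $n^{-r/d}$ for $r\le k+(d+1)/2$. Analytic activations are treated in [9]. Lower bounds based on counting parameters, such as [10], give the exponent $r/d$ and do not detect the smoothness of $\psi$.

Our upper bound combines Calderón's reproducing formula (used for networks in [12]), Maurey's sampling argument (see [11]) and Petrushev's ridge expansion. Our lower bound uses the chaos inequality of Krahmer, Mendelson and Rauhut [13]. The extremal activation is modelled on the wavelet expansion of fractional Brownian motion [14].

**Notations:**

• $\mathbb B$ is the closed unit ball of $\mathbb R^d$. For an integer $\ell\ge0$, $\|\cdot\|_{C^\ell}$ is the norm of $C^\ell(\mathbb B)$.

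• If $r=p+\alpha$ with $p$ an integer and $0<\alpha\le1$, then $C^r$ consists of the $C^p$ functions whose derivatives of order $p$ are $\alpha$-Hölder. $\mathcal H^r$ is the unit ball of $C^r(\mathbb R^d)$.

• $\hat g(\xi)=\int g(y)e^{-i\xi y}dy$. The spectrum of $g$ is the support of $\hat g$, and $p(D)$ is the Fourier multiplier with symbol $p$.

• $X\lesssim Y$ means $X\le CY$. The constant $C$ may change from line to line.

**Definition:** $\Sigma_n(\psi,W)$ is the set of perceptrons $x\mapsto\sum_{i=1}^n\lambda_i\psi(a_i\cdot x+b_i)$ with $|\lambda_i|,|a_i|,|b_i|\le W$. Unlike [1], we allow thresholds $b_i$.

For $s>0$, $\mathcal A_s$ is the set of non-polynomial $\psi:\mathbb R\to\mathbb R$ such that, for every $\sigma\in(0,s)$, the norm $\|\psi\|_{C^\sigma([-R,R])}$ is finite and grows at most polynomially in $R$.

The exponent $\kappa_\ell(\psi,r,d)$ is the supremum of the $\kappa$ such that, for some $A$,
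$$\sup_{f\in\mathcal H^r}\ \inf_{F\in\Sigma_n(\psi,n^A)}\|f-F\|_{C^\ell}=O(n^{-\kappa}).$$

## 2. Approximation on an interval

In Sections 2 and 3 we fix $\psi\in\mathcal A_s$ and $0<\sigma<s$. Let $K$ be a real even Schwartz function with spectrum in $\mathcal I=\{1/2\le|\xi|\le2\}$ and $\sum_{i\in\mathbb Z}\hat K(2^{-i}\xi)=1$ for $\xi\ne0$. Put $K_\tau=\tau K(\tau\,\cdot)$.

We first find a long piece of the graph of $\psi$ on which one scale dominates the finer ones. The selection is in the spirit of Pólya peaks.

**Proposition 1:** *There are integers $k,B$ and constants $A,C$ with the following property. For every $T\ge1$, with $\omega(y)=1+|y|/T$, there exist $u\in\Sigma_{k+1}(\psi,CT^A)$ and a real Schwartz function $v$ such that:*

*i) $u=\sum_{i\ge0}u_i$, where $u_i$ has spectrum in $[-2^{i+1},2^{i+1}]$ and $\|\omega^{-B}u_i\|_2+\|\omega^{-B}u_i\|_\infty\le C2^{-i\sigma}$;*

*ii) $v$ has spectrum in $\mathcal I$, $\int uv=1$, and for each $q$ the norm $\|\omega^qv\|_2$ is bounded independently of $T$.*

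**Proof:** 1) *Choice of the piece.* For $a>0$ and $b\in\mathbb R$, set
$$e(a,b)=\big\|K*[\psi(b+a\,\cdot/T)]\big\|_{L^2(-T,T)}.$$
Take $\sigma<\sigma'<s$, and let $B_0$ be a growth exponent of the $C^{\sigma'}$ norms of $\psi$. All moments of $K$ vanish, so Taylor's formula gives $e(a,b)\lesssim\sqrt T\,a^{\sigma'}(1+a+|b|)^{B_0}$. Fix an integer $B_1\ge B_0+\sigma'+1$ and let $N(a,b)=a^\sigma(1+a+|b|)^{B_1}$. Then
$$e(a,b)/N(a,b)\lesssim\sqrt T\,\min\big(a^{\sigma'-\sigma},(1+a+|b|)^{-1}\big).$$

Since $\psi$ is not a polynomial, $\hat\psi$ is not supported at $0$. So there are $a_0,b_0$ and $c>0$ with $e(Ta_0,b_0)\ge c$ for all $T\ge1$. Hence $e/N$ attains its maximum, which is $\gtrsim T^{-\sigma-B_1}$. At a maximum point $(a,b)$, the numbers $a$, $1/a$, $|b|$ and $1/e(a,b)$ are at most $CT^A$.

Put $U(y)=\psi(b+ay/T)/e(a,b)$ and $U_i=K_{2^i}*U$. We have $N(aa',b+ab')\le N(a,b)N(a',b')$, so maximality gives $e(aa',b+ab')\le N(a',b')e(a,b)$. With $a'=2^{-i}$ and $b'=z/T$, this reads
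$$\|U_i(z+2^{-i}\,\cdot)\|_{L^2(-T,T)}\le2^{-i\sigma}(1+2^{-i}+|z|/T)^{B_1},\qquad i\in\mathbb Z,\ z\in\mathbb R.\tag{1}$$
Moreover $\|U_0\|_{L^2(-T,T)}=1$.

2) *The function $u$.* The function on the left of (1) has spectrum in $[-2,2]$, so it is reproduced by convolution with a fixed Schwartz function. Therefore (1) also holds, up to a constant, for each of its derivatives and for the supremum norm.

Let $\Delta$ be the forward difference with step $1$, and take $k>B_1+\sigma+1$. Consider the $L^2$ and $L^\infty$ norms of $\Delta^kU_i$ on $[z-T,z+T]$.

• For $i\ge0$, cover this interval by $2^i$ intervals of length $2^{1-i}T$. Both norms are $\lesssim2^{-i\sigma}\omega(z)^{B_1}$.

• For $i<0$, write $\Delta^kU_i$ as an average of translates of $U_i^{(k)}$. Both norms are $\lesssim2^{i(k-\sigma-B_1-1/2)}\omega(z)^{B_1}$.

Since $k>B_0$, the $k$-th derivative of $U-\sum_{j>i}U_j$ tends to $0$ locally uniformly as $i\to-\infty$. Thus $u:=\Delta^kU=\sum_{i\in\mathbb Z}\Delta^kU_i$. We obtain i) with $B=B_1+1$, $u_0=\sum_{i\le0}\Delta^kU_i$, and $u_i=\Delta^kU_i$ for $i\ge1$.

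3) *The function $v$.* Let $\tilde K$ be the real Schwartz function with Fourier transform $\hat K(\xi)(e^{i\xi}-1)^{-k}$. Then $\tilde K*u=U_0$, and $v(b)=\int_{-T}^T\tilde K(y-b)U_0(y)\,dy$ satisfies ii). □

Put $q_0=\lceil\sigma\rceil+2$. For $\mu\ge1$ and $g\in C^\infty[-2,2]$, define
$$|g|_\mu=\max_{0\le q\le q_0}\mu^{-q}\|g^{(q)}\|_{L^2(-2,2)}.$$
In the rest of Sections 2 and 3, $\mu,\nu,\nu',M$ denote elements of $\{1,2,4,\dots\}$.

**Proposition 2:** *If $|g|_\mu=1$, there is a random perceptron $Z$ with $k+1$ units such that $\mathbb EZ=g$ on $[-1,1]$. It decomposes as $Z=\sum_{\nu\ge\mu}Z_\nu$, where $Z_\nu$ has spectrum in $[-8\nu,8\nu]$ and*
$$\big(\mathbb EZ_\nu(t)^2\big)^{1/2}\lesssim\sqrt\mu\,(\mu/\nu)^\sigma(1+|t|)^B,\qquad|Z_\nu(t)|\lesssim\mu\,(\mu/\nu)^\sigma(1+|t|)^B.\tag{2}$$
*For $R\ge2$, its parameters are at most $C(\mu R)^{C}$ with probability at least $1-1/R$.*

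**Proof:** 1) *One frequency band.* Fix $T$ and take $u,v$ from Proposition 1. Let $G$ be a real Schwartz function with spectrum in $\mathcal I$ and $\|\omega^{B+2}G\|_2\lesssim1$. Define a real function $c(a,b)$ by
$$\int c(a,b)e^{i\xi b}db=\frac{|\xi|}{2\pi}\,\hat v(-\xi)\,\hat G(a\xi).$$
It vanishes unless $1/4\le|a|\le4$. Taking Fourier transforms in $b$ shows that $\int c(a,b-ay)\,da=v(b)G(y)$. Hence
$$G(y)=\iint c(a,b)\,u(b+ay)\,da\,db.$$
By Plancherel's theorem and Leibniz's rule, integrating first in $a$,
$$\iint c(a,b)^2\omega(b)^{2B+4}\,da\,db\lesssim\|\omega^{B+2}v\|_2^2\,\|\omega^{B+2}G\|_2^2\lesssim1.$$

Draw $(a,b)$ in $\{1/4\le|a|\le4\}\times\mathbb R$ with density $p$ proportional to
$$c(a,b)^2\omega(b)^{2B+3}+T^{-1}\omega(b)^{-3}.$$
The normalizing factor is bounded above and below. We have $\mathbb E\,\omega(b)\lesssim1$, $c^2/p\lesssim\omega(b)^{-2B}$ and $|c|/p\lesssim\sqrt T\,\omega(b)^{-B}$.

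Set $Y(y)=(c/p)(a,b)\,u(b+ay)$, and define $Y_i$ in the same way from $u_i$. Then $\mathbb EY=G$. Since $\omega(b+ay)\le4\omega(b)\omega(y)$,
$$\big(\mathbb EY_i(y)^2\big)^{1/2}\lesssim2^{-i\sigma}\omega(y)^B,\qquad|Y_i(y)|\lesssim\sqrt T\,2^{-i\sigma}\omega(y)^B.\tag{3}$$

2) *All bands.* Multiply $g$ by a fixed cutoff in $C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. For $\tau\in2^{\mathbb Z}$, put
$$G_\tau(y)=(K_\tau*g)(y/\tau),\qquad T=\max(1,\tau),\qquad h_\tau=\sqrt\tau\,\min(1,\mu/\tau)^{q_0}.$$
Then $g(t)=\sum_\tau G_\tau(\tau t)$ and $\|\omega^{B+2}G_\tau\|_2\lesssim h_\tau$. For $\tau\ge1$ this bound is Young's inequality, after $q_0$ integrations by parts if $\tau>\mu$. For $\tau<1$ it follows from $G_\tau(y)=\tau\int K(y-\tau t)g(t)\,dt$.

Draw $\tau$ with probability $\pi_\tau$ proportional to $\min(\tau/\mu,\mu/\tau)^{1/2}$. Apply step 1 to $G_\tau/h_\tau$ and set $Z(t)=h_\tau\pi_\tau^{-1}Y(\tau t)$, so that $\mathbb EZ=g$. Let $Z_\nu$ collect the terms $Y_i$ with $\max(2^i\tau,\mu)=\nu$.

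• If $\tau\le\mu$, then $h_\tau^2/\pi_\tau\lesssim\sqrt{\tau\mu}$ and $h_\tau\sqrt T/\pi_\tau\lesssim\mu$.

• If $\tau>\mu$, these two quantities are $\lesssim\mu(\mu/\tau)^{2q_0-3/2}$ and $\lesssim\mu(\mu/\tau)^{q_0-3/2}$ respectively.

The factors $2^{-i\sigma}$ occurring in $Z_\nu$ add up to $O((\max(\tau,\mu)/\nu)^\sigma)$. As $q_0\ge\sigma+2$, (3) implies (2).

Finally, the events $\tau>\mu R^2$ and $|b|>TR$ have probability $O(1/R)$. This gives the bound on the parameters. □

## 3. Approximation on a ball of $\mathbb R^d$

Fix $N$ unit vectors $\theta$, repetitions being allowed. A *ridge sum* is an expression $G(x)=\sum_\theta g_\theta(\theta\cdot x)$ with $g_\theta\in C^\infty[-2,2]$. We write $|G|_\mu=(\sum_\theta|g_\theta|_\mu^2)^{1/2}$.

**Proposition 3:** *Let $\ell<\sigma$, $\varepsilon>0$, $M\ge\max(\mu,2)$ and $|G|_\mu\le1$. There is a perceptron $F$, with $O(NM\log M)$ units and parameters at most $C(NM)^C$, such that*
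$$\|G-F\|_{C^\ell}\lesssim M^\varepsilon\mu^\ell(\mu/M)^{\sigma-\ell+1/2}.$$

**Proof:** Fix $0<\delta<\sigma-\ell$, small in terms of $\varepsilon$.

1) *One round of sampling.* Let $P=\sum_\theta p_\theta(\theta\cdot x)$ be a ridge sum and let $\nu\le M$. For each $\theta$, apply Proposition 2 at frequency $\nu$ to $p_\theta/|p_\theta|_\nu$, average $M$ copies and multiply by $|p_\theta|_\nu$. All copies are independent. This gives a perceptron with $(k+1)NM$ units. Its error on $\mathbb B$ is $\sum_{\nu'\ge\nu}P_{\nu'}$, where the ridge sum $P_{\nu'}$ is formed from the variables $\mathbb EZ_{\nu'}-Z_{\nu'}$.

Put $S_{\nu'}=(\nu/M)^{1/2}(\nu/\nu')^\sigma|P|_\nu$. By (2), $\nu\le M$ and Bernstein's inequality for independent variables, for every finite $q\ge2$,
$$\big(\mathbb E|P_{\nu'}(x)|^q\big)^{1/q}\lesssim S_{\nu'}(1+|x|)^B.$$
The function $P_{\nu'}$ and its univariate profiles are reproduced by convolution with Schwartz kernels of width $1/\nu'$. Differentiating these kernels and using Hölder's inequality, we get
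$$\mathbb E\|P_{\nu'}\|_{C^\ell}\lesssim\nu'^{\,\ell+d/q}S_{\nu'},\qquad\mathbb E|P_{\nu'}|_{\nu'}^2\lesssim S_{\nu'}^2.$$
Take $d/q<\delta/2$, and $R=4NM$ in Proposition 2. By Markov's inequality, some realization has parameters at most $C(NM)^C(1+|P|_\nu)$ and satisfies, for all $\nu'\ge\nu$,
$$|P_{\nu'}|_{\nu'}+\nu'^{-\ell}\|P_{\nu'}\|_{C^\ell}\lesssim\nu'^{\,\delta}(\nu/M)^{1/2}(\nu/\nu')^\sigma|P|_\nu.\tag{4}$$

2) *Iteration.* At each round we leave the error terms with $\nu'>M$ as they are and sample the others again. Put $\Phi=(\mu/M)^{\sigma+1/2}$. We claim that after $t$ rounds the part still to be sampled is $\sum_{\nu\le M}G^t_\nu$, with
$$|G^t_\nu|_\nu\lesssim M^{2t\delta}\,\Phi\,(M/\nu)^{\sigma+(1-t)/2}.$$
For $t=0$ this holds with the single term $G^0_\mu=G$. If it holds for $t$, the right side of (4) for $P=G^t_\nu$ is at most a constant times
$$\nu'^{\,\delta}M^{2t\delta}\,\Phi\,(M/\nu')^\sigma(\nu/M)^{t/2}.\tag{5}$$
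For $\nu'\le M$, summing over the $O(\log M)$ values $\nu\le\nu'$ proves the claim for $t+1$.

By (5), the terms with $\nu'>M$ have total $C^\ell$ norm $O(M^{\ell+(2t+2)\delta}\Phi)$. When $t=\lceil2\sigma\rceil$, (5) gives the same bound for the terms with $\nu'\le M$, and we stop. There are boundedly many rounds, each using $O(NM\log M)$ units, and $M^\ell\Phi=\mu^\ell(\mu/M)^{\sigma-\ell+1/2}$. □

**Theorem 1:** *For every $\psi\in\mathcal A_s$, every $d\ge1$, $r>0$ and every integer $0\le\ell<\min(r,s)$,*
$$\kappa_\ell(\psi,r,d)\ge\min\left(\frac{r-\ell}d,\ s-\ell+\frac12\right).$$

**Proof:** 1) *Polynomials as ridge sums.* We show that a polynomial $Q$ of degree at most $\mu$ is a ridge sum with $N\lesssim\mu^{d-1}$ directions and $|Q|_\mu\lesssim\|Q\|_{L^2(4\mathbb B)}$. Bernstein's inequality gives $|g|_\mu\lesssim\|g\|_{L^2(-3,3)}$ for univariate polynomials of degree at most $\mu$. This settles $d=1$.

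For $d\ge2$, let $V_j$ be the orthonormal polynomials on $[-4,4]$ for the weight $(16-t^2)^{(d-1)/2}$. Put $A_j(\theta)=\int_{4\mathbb B}Q(y)V_j(\theta\cdot y)\,dy$. Petrushev's expansion [7] states that, for certain numbers $m_j\asymp(j+1)^{d-1}$,
$$Q(x)=\sum_{j\le\mu}m_j\int_{S^{d-1}}A_j(\theta)V_j(\theta\cdot x)\,d\theta,\qquad\|Q\|_{L^2(4\mathbb B)}^2=\sum_{j\le\mu}m_j\int_{S^{d-1}}A_j^2.$$
All integrands have degree at most $2\mu$ in $\theta$. By Carathéodory's theorem, there is a cubature formula exact in this degree, with $O(\mu^{d-1})$ nodes and positive weights $p_\theta$. By repeating nodes we may assume $p_\theta\lesssim\mu^{1-d}$. The profiles $g_\theta=p_\theta\sum_jm_jA_j(\theta)V_j$ represent $Q$, and
$$\sum_\theta\|g_\theta\|^2_{L^2(-3,3)}\lesssim\mu^{1-d}\sum_jm_j^2\int_{S^{d-1}}A_j^2\lesssim\|Q\|^2_{L^2(4\mathbb B)}.$$

2) *Summation.* By Jackson's theorem, $f\in\mathcal H^r$ equals $\sum_{j\ge0}Q_j$ on $4\mathbb B$, with $\deg Q_j\le2^j$ and $\sup_{4\mathbb B}|Q_j|\lesssim2^{-jr}$. By Bernstein's inequality, the terms with $j>J$ contribute $O(2^{-J(r-\ell)})$ in $C^\ell(\mathbb B)$.

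For $j\le J$, apply Proposition 3 to $Q_j$ with $\mu=2^j$ and $M=2^{Jd-j(d-1)}$. This uses $O(J^22^{Jd})$ units in all, with parameters at most $C2^{CJ}$. The error is
$$\lesssim2^{Jd\varepsilon}\sum_{j\le J}2^{-j(r-\ell)}\,2^{-(J-j)d(\sigma-\ell+1/2)}\lesssim J\,2^{Jd\varepsilon}\,2^{-Jd\min((r-\ell)/d,\ \sigma-\ell+1/2)}.$$
Let $\varepsilon\to0$ and $\sigma\to s$. □

**Remark:** Theorem 1 needs no decay, monotonicity or Fourier condition, and $\psi$ may be nowhere differentiable.

## 4. Design of the hidden layer: lower bounds

### 4.1. The 1-dimensional case

Fix $s>0$ and put $H=s+1/2$. Let $w$ be the Meyer wavelet. It is a real Schwartz function whose spectrum is compact and avoids $0$, and the functions $w_{jk}=2^{j/2}w(2^j\cdot-k)$ form an orthonormal basis of $L^2(\mathbb R)$. Let $\gamma_{jk}$ be independent uniform signs, and set
$$\Psi_j=\sum_{k\in\mathbb Z}\gamma_{jk}\,|D|^{-H}w_{jk}=2^{-js}\sum_{k\in\mathbb Z}\gamma_{jk}\,(|D|^{-H}w)(2^j\cdot-k).$$
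For every $q\ge0$,
$$\|\Psi_j^{(q)}\|_\infty\le C_q2^{j(q-s)}.\tag{6}$$
Let $P_j$ be the Taylor polynomial of $\Psi_j$ at $0$ of degree $\lfloor s\rfloor$, and define
$$\Psi=\sum_{j\ge0}\Psi_j+\sum_{j<0}(\Psi_j-P_j).\tag{7}$$
By (6), the first sum lies in $C^\sigma(\mathbb R)$ for all $\sigma<s$, and the second has a bounded derivative of order $\lfloor s\rfloor+1$. Also $\int\Psi\,|D|^Hw=\gamma_{00}\neq0$, so $\Psi$ is not a polynomial. Thus $\Psi\in\mathcal A_s$ for every choice of signs.

**Theorem 2:** *Almost surely, the following hol for every $A,\varepsilon>0$, every integer $0\le\ell<s$ and every $f\in C^\infty[-1,1]$ that is not a polynomial of degree at most $s$. For all large $n$,*
$$\inf_{F\in\Sigma_n(\Psi,n^A)}\|f-F\|_{W^{\ell,2}(-1,1)}\ge n^{-(s-\ell+1/2)-\varepsilon}.$$

The operator $|D|^H$ turns each unit into a dilated and translated white noise. We shall show that $n$ such noises cannot cancel on a band of slightly more than $n$ frequencies, unless the perceptron itself is close to a polynomial in a weak sense.

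*Conventions.* Fix $A$ and $0<\varepsilon<1$. Fix compact intervals $J_0,J_1,\dots$ in $(-1,1)$, each contained in the interior of the next. Put
$$L=n^\varepsilon,\qquad m=nL^{15},\qquad\mathcal B_t=\{\xi:\ 2^{-t}L^2\le|\xi|\le2^tm\}.$$
Throughout, $n$ is large. Constants may depend on these data and on $t$, but not on the perceptron. We write "neg" for a quantity that is $O(n^{-q})$ for every $q$. We also fix $h\in C_c^\infty(-2,2)$ with $0\le h\le1$ and $h=1$ on $[-1,1]$.

We use the following *locality property*. Let $p$ be supported in $[-n^C,n^C]$, with $|p^{(q)}|\le C_qn^CL^{-q}$ for all $q$. The kernel of $p(D)$ is then $O(n^{2C}(L|x|)^{-q})$. So if $|g(x)|\le n^C(1+|x|)^C$, multiplying $g$ by a bounded cutoff equal to $1$ near $J_t$ changes $p(D)g$ on $J_t$ by neg.

**Proposition 4:** *Let $\mathbf A_1,\dots,\mathbf A_N$ be complex matrices of the same size and of operator norm $O(1)$. Assume that $N$ and their dimensions are at most $n^C$. Let $\gamma$ be a vector of independent uniform signs. With probability at least $1-2e^{-cL^2}$,*
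$$\Big\|\sum c_i\mathbf A_i\Big\|_{HS}\le2\,\Big|\sum c_i\mathbf A_i\gamma\Big|+L\sum|c_i|\qquad\text{for all }(c_i)\in\mathbb C^N.$$

**Proof:** Let $\mathcal M$ be the set of matrices $\sum c_i\mathbf A_i$ with $\sum|c_i|\le1$ and Hilbert–Schmidt norm at most $L$. Let $\mathcal N(u)$ be its covering number at radius $u$ in operator norm, and put $\Gamma=\int_0^\infty\sqrt{\log\mathcal N(u)}\,du$. The set $\mathcal M$ is symmetric and its operator norms are $O(1)$. So [13, Theorem 1.4], with Dudley's bound, states that
$$\mathbb P\Big(\sup_{\mathbf A\in\mathcal M}\big||\mathbf A\gamma|^2-\|\mathbf A\|_{HS}^2\big|\ge C\Gamma(\Gamma+L)+y\Big)\le2\exp\Big(-c\min\Big(\frac{y^2}{(\Gamma+L)^2},\,y\Big)\Big).$$

The set $\mathcal M$ lies in the convex hull of the matrices $\pm2\mathbf A_i$ and $\pm2\sqrt{-1}\,\mathbf A_i$. By Maurey's sampling and the matrix Hoeffding inequality [15], each element of $\mathcal M$ is within $u$ of an average of $O(u^{-2}\log n)$ of these. Hence $\log\mathcal N(u)\lesssim u^{-2}\log^2n$. For $u<1/N$ we use instead the volume bound $\log\mathcal N(u)\lesssim N\log(C/u)$. Thus $\Gamma\lesssim\log^2n$.

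Taking $y=L^2/4$, the supremum is at most $L^2/2$ with the stated probability. Now let $\sum|c_i|=1$. If the Hilbert–Schmidt norm is at most $L$, there is nothing to prove. Otherwise, scale the matrix down to Hilbert–Schmidt norm $L$ and apply this bound. □

The next estimate is where the number of units enters. For a measure $\rho$ on the $(a,b)$-plane, set
$$\rho^\sharp(x,\xi)=\int e^{i\xi(ax+b)}d\rho(a,b),\qquad E_t(\rho)=\|\rho^\sharp\|_{L^2(J_t\times\mathcal B_t)}.$$
Fix a smooth nonnegative partition of unity on $\mathbb R^2$, formed by the integer translates of a function supported in $[-1,1]^2$. Given $\mu>0$, dilate it to mesh $L/\mu$. Call the resulting functions $\chi_z$ and their centres $(a_z,b_z)$. Put $\rho_z=\chi_z\rho$.

**Proposition 5:** *Let $\rho$ have at most $n$ atoms and total variation at most $n^C$, and let $0<\mu\in\mathcal B_t$. Set*
$$M_z=\Big(\frac1\mu\int_{J_t}\int_{\mu/2\le|\xi|\le2\mu}|\rho_z^\sharp|^2\,d\xi\,dx\Big)^{1/2},\qquad M_z^*=\Big(\int_{J_t}\sup_{|\xi|\le2\mu}|\rho_z^\sharp|^2\,dx\Big)^{1/2}.$$
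*Then $\sum_zM_z\lesssim L^{-7}E_{t+3}(\rho)+\mathrm{neg}$. If $\mu=L^2$, the same bound holds for $\sum_zM_z^*$.*

**Proof:** Let $n_z$ be the number of atoms of $\rho_z$, so that $\sum n_z\le4n$. We only consider the $z$ with $n_z\ge1$. Put $m'=2^{t+1}m$, and let $e_z$ be the $L^2$ norm of $\rho_z^\sharp$ on $J_t\times\{\mu/2\le|\xi|\le2m'\}$.

1) *One cell.* For fixed $x$, the function $g=\rho_z^\sharp(x,\cdot)$ is a sum of $n_z$ exponentials. The Fourier transform of $g\,h(\cdot/m')$ has negligible $L^1$ norm outside $n_z$ intervals of length $L/m$. The Cauchy–Schwarz inequality and Plancherel's theorem give the Nikolskii-type bound
$$\sup_{|\xi|\le2\mu}|g|^2\le C_0\frac{n_zL}m\int_{|\xi|\le2m'}|g|^2+\mathrm{neg}.$$
If $C_0n_zL\mu/m\le1/2$, the integral over $|\xi|<\mu/2$ is absorbed by the left side. Then
$$M_z\lesssim M_z^*\lesssim(n_zL/m)^{1/2}e_z+\mathrm{neg}.$$
This case always occurs when $\mu=L^2$. In the opposite case, $M_z\le\mu^{-1/2}e_z\lesssim(n_zL/m)^{1/2}e_z$ directly.

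2) *Almost orthogonality.* Up to a reflection, $\rho^\sharp(x,\xi)$ is $\hat\rho$ evaluated at $(x\xi,\xi)$. This change of variables has Jacobian $|\xi|$. Cut the image of the domain defining $e_z$ into slices $\Omega$ on which $\mu'\le|\xi|\le2\mu'$, where $\mu'=\mu/2,\mu,2\mu,\dots$ Let $\Omega'$ be the $c\mu'$-neighbourhood of $\Omega$. For small $c$, the sets $\Omega'$ have bounded overlap and lie in the image of $J_{t+3}\times\mathcal B_{t+3}$.

The function $\hat\chi_z$ decays rapidly at scale $\mu/L$. So on $\Omega$ we have $\hat\chi_z*\hat\rho=\hat\chi_z*(1_{\Omega'}\hat\rho)+\mathrm{neg}$. Plancherel's theorem and $\sum\chi_z^2\le1$ yield
$$\sum_z\|\hat\rho_z\|^2_{L^2(\Omega)}\lesssim\|\hat\rho\|^2_{L^2(\Omega')}+\mathrm{neg}.$$
Divide by $\mu'$ and sum over the slices, to get $\sum e_z^2\lesssim E_{t+3}(\rho)^2+\mathrm{neg}$. We conclude by the Cauchy–Schwarz inequality, since $(nL/m)^{1/2}=L^{-7}$. □

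**Proof of Theorem 2:** 1) *Reduction.* Choose $\vartheta\in C_c^\infty(-1,1)$ orthogonal to the polynomials of degree at most $s$, with $\int\vartheta f\ne0$. Take $J_0$ containing its support. Countably many choices of $A$, $\varepsilon$ and $(J_t)$ cover all cases, and the random events used below depend only on these choices.

Suppose that, for infinitely many $n$, some perceptron in $\Sigma_n(\Psi,n^A)$ is within $m^{\ell-H}$ of $f$ in $W^{\ell,2}$. Since $\varepsilon$ is arbitrary, it suffices to derive a contradiction.

The function $\Psi^{(\ell)}$ is locally Hölder, with norms of polynomial growth. So for $A'$ large, the units with $|a_i|<n^{-A'}$ can be replaced by a constant $c_0$, with error at most $m^{-H}$ in $C^\ell$. After enlarging $A$, we have $F=\sum\lambda_i\Psi(a_i\cdot+b_i)$ with
$$n^{-A}\le|a_i|\le n^A,\qquad|b_i|,|\lambda_i|,|c_0|\le n^A,\qquad\|F+c_0-f\|_{W^{\ell,2}}\lesssim m^{\ell-H}.$$
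In particular $\int\vartheta F\to\int\vartheta f\ne0$.

Let $\beta_t$ be a smooth even function equal to $1$ on $\mathcal B_t$, supported in $\mathcal B_{t+1}$, with $|\beta_t^{(q)}(\zeta)|\le C_q|\zeta|^{-q}$. Put $T_t=|D|^H\beta_t(D)$, which annihilates polynomials. By locality, $T_tF=T_t(\varphi(F+c_0))+\mathrm{neg}$ on $J_t$, for a fixed cutoff $\varphi\in C_c^\infty(-1,1)$. Since $\varphi f$ is smooth, Plancherel's theorem gives
$$\|T_tF\|_{L^2(J_t)}\lesssim m^{H-\ell}\|F+c_0-f\|_{W^{\ell,2}}+1\lesssim1.\tag{8}$$

2) *Dependence on the signs.* Define
$$k_t(x,\eta)=\sum_i\lambda_i|a_i|^H\beta_t(a_i\eta)e^{i\eta(a_ix+b_i)},\qquad X_t=\|k_t\|_{L^2(J_t\times\mathbb R)}.$$
The operator $\mathbf K_tg=\frac1{2\pi}\int k_t(\cdot,\eta)\hat g(\eta)\,d\eta$ maps $L^2(\mathbb R)$ to $L^2(J_t)$, with Hilbert–Schmidt norm $X_t/\sqrt{2\pi}$. By (7),
$$T_tF=\sum_{j,k}\gamma_{jk}\mathbf K_tw_{jk}\quad\text{on }J_t.$$

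The term $\mathbf K_tw_{jk}$ vanishes unless $|j|\lesssim\log n$. For such $j$ and for $|k|>n^C$, it is $O(n^C|k|^{-q})$ for every $q$, because the functions $\beta_t(2^ja_i\,\cdot)\hat w$ are bounded in the Schwartz class. So only a fixed set of at most $n^C$ wavelets matters. Let $\Pi$ be the orthogonal projection onto their span, and let $\gamma=\sum\gamma_{jk}w_{jk}$, summed over this set. By (8),
$$X_t\lesssim\|\mathbf K_t\Pi\|_{HS}+\mathrm{neg},\qquad\|\mathbf K_t\gamma\|_2\lesssim1.\tag{9}$$

3) *Separation of the dilations.* Let $\chi$ be smooth and supported in $[1/2,2]$, with $\sum_j\chi(2^{-j}a)=1$ for $a>0$. For $\alpha\in\pm2^{\mathbb Z}$, set
$$\rho^\alpha=|\alpha|^s\sum_i\lambda_i\,\chi(a_i/\alpha)\,\delta_{(a_i/\alpha,\ b_i/\alpha)}.$$
Only $O(\log n)$ of these measures are nonzero.

For $\xi\in\mathcal B_t$, apply the multiplier with symbol $\zeta\mapsto\chi(\zeta/\xi)|\zeta/\xi|^{-H}$ to $k_{t+1}(\cdot,\xi/\alpha)$. The result is exactly $|\alpha|^{1/2}(\rho^\alpha)^\sharp(\cdot,\xi)$. This symbol is bounded and has the locality property. Integrating over $\xi$, we obtain
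$$E_t(\rho^\alpha)\lesssim X_{t+1}+\mathrm{neg}.\tag{10}$$

4) *Expansion of $\mathbf K_t$ in a fixed family.* For $\mu\in2^{\mathbb Z}\cap\mathcal B_{t+3}$, put
$$p_\mu(\zeta)=|\zeta/\mu|^H\beta_t(\zeta)\,h(\zeta/4\mu),\qquad\tilde\chi(\tau)=\chi(|\tau|)\,|\tau|^{-H}.$$
The symbols $p_\mu$ are uniformly bounded and have the locality property. Checking one atom at a time gives
$$k_t(x,\eta)=\sum_{\alpha,\mu}|\alpha|^{1/2}\,p_\mu(D_x)\big[\tilde\chi(\alpha\eta/\mu)\,(\rho^\alpha)^\sharp(x,\alpha\eta)\big].$$
With negligible error on $J_t$, we insert inside the brackets a smooth cutoff $\varphi(x)$, supported in $J_{t+3}$ and equal to $1$ near $J_t$.

For each $(\alpha,\mu)$, split $\rho=\rho^\alpha$ into the pieces $\rho_z$ of mesh $L/\mu$. Write
$$\varphi(x)\,\tilde\chi(\xi/\mu)\,\rho_z^\sharp(x,\xi)=e^{i\xi(a_zx+b_z)}S_z(x,\xi/\mu).$$
The function $S_z$ is supported in $[-1,1]\times[-2,2]$, and its derivatives of order $q$ are $O(n^CL^q)$. Expand it in a Fourier series on $[-\pi,\pi]^2$. The coefficients with indices $(q_1,q_2)\notin[-L^2,L^2]^2$ have negligible total size. Each of the other $O(L^4)$ coefficients is $O(M_z)$, where $M_z$ is defined with $t+3$ in place of $t$.

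Therefore $\mathbf K_t=\sum c_i\mathbf A_i+\mathrm{neg}$ in Hilbert–Schmidt norm, where each $\mathbf A_i$ has the form
$$g\mapsto1_{J_t}\,p_\mu(D_x)\Big[1_{[-1,1]}(x)\,e^{iq_1x}|\alpha|^{1/2}\int_{|\alpha\eta|\le2\mu}e^{i\alpha\eta(a_zx+b_z+q_2/\mu)}\hat g(\eta)\,d\eta\Big].$$
Since $a_z\in[1/4,4]$, these operators have norm $O(1)$ by Plancherel's theorem. They belong to a family of at most $n^C$ operators that depends neither on $F$ nor on the signs. By Proposition 5 and (10),
$$\sum|c_i|\lesssim L^{-3}(\log n)^2X_{t+7}+\mathrm{neg}.\tag{11}$$

5) *Absence of cancellation.* The ranges of the operators $\mathbf A_i\Pi$ span a space of dimension at most $n^C$, so Proposition 4 applies to them. By the Borel–Cantelli lemma, almost surely its conclusion holds for each $t$ and all large $n$. With (9) and (11), it gives
$$X_t\lesssim1+L^{-1}X_{t+7}.$$
Trivially $X_t\lesssim n^{C_1}$, with $C_1$ independent of $t$. Iterating $\lceil C_1/\varepsilon\rceil$ times, we get $X_4\lesssim1$.

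Now take $\mu=L^2$ and $t=0$ in Proposition 5. By (10), for each $\rho=\rho^\alpha$,
$$\sum_zM_z^*\lesssim L^{-7}.\tag{12}$$

6) *The low frequencies.* Put $\Psi^\alpha(y)=|\alpha|^{-s}\Psi(\alpha y)$. Then
$$\int\vartheta F=\sum_\alpha\sum_z\iint\vartheta(x)\,\Psi^\alpha(ax+b)\,dx\,d\rho^\alpha_z(a,b).\tag{13}$$
Modulo polynomials of degree at most $s$, which $\vartheta$ annihilates, $\Psi^\alpha$ has an expansion like (7). Its terms satisfy (6), and its Taylor polynomials may be taken at $b_z$. The terms with $2^j>L$ contribute neg to (13), by repeated integration by parts in $x$.

Let $R_z$ be the sum of the remaining terms, multiplied by $h((\cdot-b_z)/4)$. This factor equals $1$ at all the relevant points $ax+b$. By (6), $\|R_z^{(q)}\|_\infty\le C_qL^q$. Hence $|\hat R_z|\lesssim1$, and $\hat R_z$ has negligible $L^1$ norm on $|\xi|>L^2$. Up to neg, the term $(\alpha,z)$ of (13) is
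$$\frac1{2\pi}\int\vartheta(x)\int_{|\xi|\le L^2}\hat R_z(\xi)\,(\rho_z^\alpha)^\sharp(x,\xi)\,d\xi\,dx=O(L^2M_z^*).$$
By (12), $|\int\vartheta F|\lesssim L^{-5}\log n\to0$. This contradicts step 1. □

### 4.2. The multidimensional case

**Theorem 3:** *Let $s,r>0$ and $d\ge1$, and let $\ell$ be an integer with $0\le\ell<\min(r,s)$. For perceptrons with polynomially bounded weights,*
$$\min_{\psi\in\mathcal A_s}\kappa_\ell(\psi,r,d)=\min\left(\frac{r-\ell}d,\ s-\ell+\frac12\right).$$
*Almost every activation (7) attains the minimum, for all such $r,d,\ell$ simultaneously.*

**Proof:** By Theorem 1, it remains to bound $\kappa_\ell(\Psi,r,d)$ from above.

a) Some $f\in\mathcal H^r$ equals $ce^{x_1}$ on $\mathbb B$, with $c>0$. The restriction of a perceptron to the first coordinate axis is a univariate perceptron with the same bound on its parameters. So Theorem 2 gives $\kappa_\ell(\Psi,r,d)\le s-\ell+1/2$.

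b) The other bound is the usual entropy argument. For $A'$ large, rounding the parameters of $F\in\Sigma_n(\Psi,n^A)$ to multiples of $n^{-A'}$ changes $F$ by at most $n^{-r-1}$ in $C^\ell$. There are at most $e^{Cn\log n}$ rounded perceptrons.

On the other hand, signed sums of disjoint bumps of width $1/N$ give $2^{cN^d}$ elements of $\mathcal H^r$ at mutual $C^\ell$ distance $\gtrsim N^{\ell-r}$. Take $N^d$ to be a large multiple of $n\log n$. Then one of these functions is at distance $\gtrsim(n\log n)^{-(r-\ell)/d}$ from $\Sigma_n(\Psi,n^A)$. □

**Remarks:** • With polynomially bounded weights, a smoother activation can be a worse one. For $1<s<3/2$, $\Psi$ is of class $C^1$. Yet its exponent $s+1/2$ on smooth functions of one variable is below the exponent $2$ of $t_+$.

• Similarly, for $s<1/2$ the continuous activation $\Psi$ is slower on these functions than the step function, whose exponent is $1$.

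## 5. Conclusion

For activations of polynomial growth and polynomially bounded weights, the hypothesis $\psi\in C^\infty$ of [1] can be replaced by Hölder smoothness of order $r/d-1/2$ without changing the exponent, and by nothing less. When $r\le d/2$, any positive order is enough.

Our results concern exponents and leave factors $n^{o(1)}$ undetermined. Theorem 1 remains true when the weights are unrestricted, but the proof of Theorem 2 uses their polynomial bound in an essential way. We do not know the worst-case exponent without that bound.
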